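# FINITE COUPLINGS AND A HIGHER-ORDER DOEBLIN THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Start a Markov chain on a standard Borel space from all of its states at once. Let $t_k$ be the first time at which no $k$ equally likely starting points can be identified from the current state with success probability above $3/4$. We construct one coupling of all the trajectories, in general not co-adapted, under which for every $k\ge2$ the mean time until fewer than $k$ remain is at most $Ct_k\log^*k$, with $C$ absolute. No coupling does better than $t_{2k-2}/2$, and the factor $\log^*k$ cannot be removed, even for reversible chains. The proof rests on a bound for finite couplings of random fields. If the rows of a transition kernel $P$ lie below a measure of mass $M$, then for $j\ge2$ the rows of $P^j$ can be coupled exactly so as to take $O(M\log\cdots\log M)$ values, with $j-1$ logarithms, each truncated below at $1$. This order is best possible in the worst case. No minorization, continuity or irreducibility is assumed.

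## 1. Introduction

This paper is concerned with the speed at which the trajectories of a Markov chain, started from all of its states, can be merged into a given number. Throughout, state spaces are standard Borel. A kernel $Q$ from $Z$ to $E$ is a measurable family of probability measures $Q(z,\cdot)$ on $E$, called its rows.

**Definition 1.** *A* coupling *of $Q$ is a jointly measurable random field $\mathfrak X=(\mathfrak X(z):z\in Z)$ with $\mathfrak X(z)\sim Q(z,\cdot)$ for every $z$. We write $|\mathfrak X|$ for the number of its distinct values, and call it* finite *if $|\mathfrak X|<\infty$ a.s. The kernel is* $m$-coupled *if it has a coupling whose values always belong to a list of at most $m$ random variables.*

Finite couplings were introduced by Breyer and Roberts (2002), in order to reduce a continuum of trajectories to finitely many for the perfect simulation method of Propp and Wilson (1996). They constructed them when $Z$ is a finite union of sets on each of which the rows have a common nonzero minorant and a common integrable majorant. Their bound on the number of values depends on the minorization constants. It is natural to ask what happens without a minorization, and how few values are really needed.

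For a chain with transition kernel $P$ on $E$, the question takes the following form. A *coupling of the chain* is a jointly measurable family of trajectories $(X_t(x):t\ge0)$, $x\in E$, each with the law of the chain started at $x$. Let $N_t$ be the number of distinct sequences $(X_s(x):s\ge t)$, and put

$$T_k=\min\{t\ge0:N_t<k\},\qquad k\ge2 .$$

We wish to make $T_k$ small.

*The case $k=2$.* This is complete coalescence. It can be achieved for uniformly ergodic chains (Foss and Tweedie, 1998), by means of Doeblin's minorization of a power of $P$. The time needed is of the order of the mixing time. For equivalences between mixing and minorization times, see Aldous, Lovász and Winkler (1997).

*The case $k>2$.* The mixing time now says little. A chain with several modes may forget everything but its mode long before it mixes, if it mixes at all. There is however an obvious obstruction: trajectories whose starting points can still be told apart cannot have merged.

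**Definition 2.** *For a kernel $Q$, let*

$$(1)\qquad s_k(Q)=\sup\frac1k\sum_{i=1}^kQ(z_i,A_i),$$

*the supremum being over points $z_1,\dots,z_k$, not necessarily distinct, and disjoint measurable sets $A_1,\dots,A_k$. For a chain and $0<\epsilon<1$, let*

$$t_k(\epsilon)=\min\{t\ge0:s_k(P^t)\le1-\epsilon\},\qquad t_k=t_k(1/4),$$

*with $\min\emptyset=\infty$.*

Thus $s_k$ is the best chance of guessing which of $k$ equally likely starting points was used. In particular, $t_2$ is the first time at which all rows of $P^t$ are within $1/2$ of each other in total variation.

Our main result is that this obstruction is very nearly the only one. Let

$$w_0=1,\qquad w_{i+1}=2^{w_i},\qquad\log^*x=\min\{i:w_i\ge x\}.$$

Theorem 11 shows that every chain has a single coupling such that, for all $k\ge2$,

$$(2)\qquad\tfrac12\,t_{2k-2}\ \le\ \mathbb E\,T_k\ \le\ C\sum_{i=0}^{\log^*k}t_{kw_i}\ \le\ 2C\,t_k\log^*k .$$

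Here $C$ is absolute, and the lower bound holds for every coupling. Our coupling is made of independent blocks of steps, and inside a block it need not be co-adapted. Some such freedom is necessary even for $k=2$ (Kumar and Ramesh, 2001).

The main tool is a bound on finite couplings in terms of

$$(3)\qquad S(Q)=\inf\{\nu(E):Q(z,\cdot)\le\nu\text{ for all }z\}.$$

On finite spaces $S(Q)=\sum_y\max_zQ(z,y)$, and this is a known lower bound for $\mathbb E|\mathfrak X|$. Makur and Singh (2024) give a condition under which it is attained. For a finite chain stopped at an exponential time, it is attained by the roots of a random spanning forest (see Avena and Gaudillière, 2018). Cubitt, Leung, Matthews and Winter (2011) show that it gives the right exponential rate for many parallel copies of $Q$, though not the right value for one copy. Other bounds for finitely many rows are given by Phan, Flamich, Khisti and Asoodeh (2026).

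For a single step, $S(Q)$ gives no upper bound at all: it may equal $2$ while every coupling is infinite. We shall see that a second step removes this defect. Kendall and Montana (2002) found a related effect for small sets, which a measurable transition density possesses at order two but need not possess at order one. As for (2), repeating the standard coupling by common proposals (Lemma 5) gives a factor $\log|E|$ in place of $\log^*k$, and hence nothing on an infinite space. We know of no earlier general bound of this kind that is free of the size of the state space.

Section 2 contains preliminary lemmas. Theorems 6 and 8 bound the number of values needed for a product of kernels with finite $S$, and Corollary 9 applies them to semigroups. Theorems 10 and 11 treat an arbitrary chain. The factor $\log^*k$ disappears from the total length of the trajectories (Corollary 12), and for finite symmetric transitive chains (Proposition 13). Theorem 14 shows that in general the iterated logarithms are needed. We close with examples, including Metropolis-Hastings chains.

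## 2. Two measures of the size of a kernel

We use some standard facts without further comment (Kallenberg, 2002). Every kernel has a coupling of the form $f(z,\xi)$ with $\xi$ uniform, and densities and conditional distributions of kernels have jointly measurable versions. An instruction to make a random choice for each $z$, with measurable probabilities, therefore defines a jointly measurable field. Probability spaces are complete, so $|\mathfrak X|$ is a random variable by the projection theorem. Logarithms are natural, and $\|\nu\|$ is the total mass of $\nu$.

A finite infimum in (3) is attained, by the decreasing limit of $\nu_1\wedge\dots\wedge\nu_n$ along a minimizing sequence. Hence if $S(Q)\le M<\infty$, there is a measure of mass exactly $M$ above all the rows. Note that $S(Q)\ge1$.

**Lemma 3.** *(a) $s_k(Q)$ is nonincreasing in $k$, and $ks_k(Q)\le S(Q)$.*

*(b) $S(QQ')\le\min\{S(Q),S(Q')\}$.*

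*(c) Every coupling of $Q$ satisfies $ks_k(Q)\le\mathbb E\min\{k,|\mathfrak X|\}$ and $S(Q)\le\mathbb E|\mathfrak X|$.*

*Proof.* Dropping the smallest term from the average in (1) does not decrease it, and $\sum_iQ(z_i,A_i)\le\|\nu\|$ whenever $\nu$ dominates the rows. This gives (a). If $\nu$ and $\nu'$ dominate the rows of $Q$ and $Q'$, then both $\nu Q'$ and $\nu'$ dominate those of $QQ'$, which gives (b). For (c), at most $\min\{k,|\mathfrak X|\}$ of the events $\{\mathfrak X(z_i)\in A_i\}$ can occur together, and the measure $A\mapsto\mathbb E|\mathfrak X(Z)\cap A|$ dominates every row. $\square$

The next lemma passes from $s_k$ back to $S$. Its proof is a greedy packing, as in the maximal code argument of Feinstein (1954).

**Lemma 4.** *Suppose that $s_k(Q)\le1-\epsilon$, where $0<\epsilon<1$. Then there is a measure $\nu$ with $\|\nu\|\le k$ and $\|Q(z,\cdot)\wedge\nu\|\ge\epsilon$ for all $z$. Consequently there are kernels $G$ and $H$ with*

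$$(4)\qquad Q=\epsilon G+(1-\epsilon)H,\qquad S(G)\le k/\epsilon .$$

*Proof.* Begin with $\nu=0$. As long as some $z$ has $\|Q(z,\cdot)\wedge\nu\|<\epsilon$, replace $\nu$ by $\nu\vee Q(z,\cdot)$. Each replacement adds mass more than $1-\epsilon$ and at most $1$. The maximum of $k$ rows has mass at most $ks_k(Q)\le k(1-\epsilon)$, as one sees by taking $A_i$ to be the set where the $i$-th density is largest. So there are fewer than $k$ replacements, and the final $\nu$ is as required.

Let $G(z,\cdot)$ be $Q(z,\cdot)\wedge\nu$, normalized to mass one. Then $\epsilon G(z,\cdot)\le Q(z,\cdot)\wedge\nu$, which gives (4). $\square$

Doeblin's classical condition asks for a finite measure $\nu$, a time $t$ and $\delta>0$ such that $\nu(A)\le\delta$ implies $P^t(x,A)\le1-\delta$ for all $x$. It holds if and only if $s_k(P^t)<1$ for some $k$ and $t$. In one direction, use Lemma 4 with $\delta=\epsilon/2$. In the other, note that at most $\|\nu\|/\delta$ disjoint sets have measure above $\delta$. The times $t_k(\epsilon)$ thus make that condition quantitative.

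All our couplings use rejection sampling from common proposals, in the manner of Kleinberg and Tardos (2002) and Angel and Spinka (2019). The field coupler of Breyer and Roberts also shares its proposals among all the rows. Let $\nu$ have mass $M$ and dominate the rows of $Q$, and let $q(z,\cdot)\in[0,1]$ be their densities with respect to $\nu$. A *proposal* is a pair of independent variables $\Phi\sim\nu/M$ and $\xi\sim U[0,1]$. We say that $z$ *accepts* it if $\xi<q(z,\Phi)$, so that

$$(5)\qquad\mathbb P(z\text{ accepts},\ \Phi\in B)=Q(z,B)/M .$$

In an IID sequence of proposals, the first $\Phi$ accepted by $z$ has law $Q(z,\cdot)$.

**Lemma 5.** *Any $m\ge2$ rows of a kernel $Q$ can be coupled so that the mean number of distinct values is at most $m(1+s_m(Q))/2$.*

*Proof.* Call the rows $\mu_1,\dots,\mu_m$, take $\nu=\sum_i\mu_i$, and let $W_i$ be the first proposal accepted by $i$. Let $A_j$ be the set on which $j$ is the least index with the largest density. Call $i$ *redundant* if $W_i=W_j\in A_j$ for some $j\ne i$. Such a $j$ is not redundant, so every value is taken by an index which is not redundant.

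A proposal in $A_j$ which is accepted by $i$ is also accepted by $j$. Each proposal is rejected by both $i$ and $j$ with probability at least $1-2/m$. By (5),

$$\mathbb P(i\text{ is redundant})\ge\sum_{j\ne i}\sum_{l\ge0}\Big(1-\frac2m\Big)^l\,\frac{\mu_i(A_j)}m=\frac{1-\mu_i(A_i)}2 .$$

Sum over $i$, and use $\sum_i\mu_i(A_i)\le ms_m(Q)$. $\square$

## 3. Generating fields with bounded range

We first show why one step is not enough.

**Example 1.** Let $Z$ be the countable family of finite unions of dyadic subintervals of $[0,1]$ with total length $1/2$, and let $Q(z,\cdot)$ be uniform on $z$. Then $S(Q)=2$. In any coupling, almost surely $\mathfrak X(z)\in z$ for all $z$. No finite set meets every $z$, so $|\mathfrak X|=\infty$ a.s.

The difficulty is that any finite batch of proposals is useless to some rows. With two steps, we can look at the proposals for the second step first, and then steer the first step towards intermediate states which accept one of them. The work lies in doing this without changing any marginal law.

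Let $Q$ be a kernel from $Z$ to $U$, and $Q'$ a kernel from $U$ to $E$ with $S(Q')\le M<\infty$. A *batch* $\omega$ consists of $n$ IID proposals for $Q'$, and we write $\beta$ for its law. Let $V(\omega)\subset U$ be the set of states accepting at least one proposal of the batch. Let $\phi(u,\omega)$ be the first $\Phi$ accepted by $u$, or the first $\Phi$ of the batch if $u\notin V(\omega)$. By (5),

$$(6)\qquad\beta\{\omega:u\in V(\omega),\ \phi(u,\omega)\in B\}=(1-\eta)\,Q'(u,B),\qquad\eta=(1-1/M)^n\le e^{-n/M}.$$

**Theorem 6.** *If $S(Q)\le M_0<\infty$ and $S(Q')\le M<\infty$, then $QQ'$ is $3\lceil M\log(4M_0)\rceil$-coupled.*

*Proof.* Take $n=\lceil M\log(4M_0)\rceil$, so that $\eta\le1/(4M_0)\le1/4$. Let $\mu$ have mass $M_0$ and dominate the rows of $Q$. Put

$$\Gamma=\{\omega:\mu(U\setminus V(\omega))\le1/2\},\qquad h_z(\omega)=Q(z,V(\omega)).$$

The mean of $\mu(U\setminus V(\omega))$ is $M_0\eta\le1/4$, so $\beta(\Gamma^c)\le1/2$. On $\Gamma$ we have $1/2\le h_z\le1$ *simultaneously for all $z$*. By (6), the measure $\beta_z=h_z\beta/(1-\eta)$ is a probability. Let $g_z$ be the density of $\beta_z(\cdot\mid\Gamma)$ with respect to $\beta(\cdot\mid\Gamma)$. It equals $h_z$ divided by a number in $[1/2,1]$, and so

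$$(7)\qquad|g_z(\omega)-g_z(\omega')|\le1,\qquad\omega,\omega'\in\Gamma .$$

The field is generated from three batches as follows.

**(TB-1):** Draw independent batches $\omega_0\sim\beta(\cdot\mid\Gamma^c)$ and $\omega_1,\omega_2\sim\beta(\cdot\mid\Gamma)$, common to all $z$. Omit $\omega_0$ if $\beta(\Gamma^c)=0$.

**(TB-2):** For each $z$, set $\omega(z)=\omega_0$ with probability $h_z(\omega_0)\beta(\Gamma^c)/(1-\eta)$. Failing this, set $\omega(z)=\omega_1$ with probability $\frac12\big(1+g_z(\omega_1)-g_z(\omega_2)\big)$, and $\omega(z)=\omega_2$ otherwise.

**(TB-3):** Draw $u$ from $Q(z,\cdot)$ conditioned on $V(\omega(z))$, and output $\mathfrak X(z)=\phi(u,\omega(z))$.

The first probability in (TB-2) is at most $2/3$, and the second lies in $[0,1]$ by (7). We claim that $\omega(z)\sim\beta_z$. The first choice contributes exactly the restriction of $\beta_z$ to $\Gamma^c$. Given that it fails, the selected batch has, by symmetry, density

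$$2\int\tfrac12\big(1+g_z(\omega)-g_z(\omega')\big)\,\beta(d\omega'\mid\Gamma)=g_z(\omega)$$

with respect to $\beta(\cdot\mid\Gamma)$. This proves the claim.

The factor $h_z$ in $\beta_z$ now cancels the normalization in (TB-3). By Fubini's theorem and (6),

$$\mathbb P(\mathfrak X(z)\in B)=\frac1{1-\eta}\int Q(z,du)\,\beta\{\omega:u\in V(\omega),\ \phi(u,\omega)\in B\}=QQ'(z,B).$$

All values of $\mathfrak X$ are among the at most $3n$ proposals drawn in (TB-1). $\square$

A further step shortens the list again. As in the covering argument of Rogers (1957), we serve most of the points at random and the remainder individually.

**Lemma 7.** *If $Q$ is $m$-coupled and $S(Q')\le M<\infty$, then $QQ'$ is $M\big(5+2\log^+(m/M)\big)$-coupled.*

*Proof.* We may take $m$ to be the length of the list $u_1,\dots,u_m$ for a coupling $\mathfrak X$ of $Q$. It is enough to couple the rows $Q'(u_i,\cdot)$, measurably in the list and with fresh randomness. We then send $z$ to the value obtained for the least $i$ with $u_i=\mathfrak X(z)$. Let $W_i\sim Q'(u_i,\cdot)$ be independent. If $m\le M$, these variables already suffice.

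If $m>M$, use batches of size $n=\lceil M\log(2m/M)\rceil$, independent of the $W_i$. Let $\Gamma$ now be the event that $u_i\notin V(\omega)$ for at most $M$ indices $i$. The mean number of such indices is $m\eta\le M/2$, so $\beta(\Gamma^c)\le1/2$. Put

$$\psi_i(\omega)=\begin{cases}\phi(u_i,\omega)&\text{if }u_i\in V(\omega),\\ W_i&\text{otherwise,}\end{cases}\qquad B_i=\{\omega\notin\Gamma:u_i\notin V(\omega)\}.$$

When $\omega\sim\beta$, the variable $\psi_i(\omega)$ has law $Q'(u_i,\cdot)$ by (6). It has the same law conditionally on $B_i$, where it equals $W_i$. It therefore has this law when $\omega\sim\beta(\cdot\mid B_i^c)$.

Draw independent batches $\omega_0\sim\beta(\cdot\mid\Gamma^c)$ and $\omega_1\sim\beta(\cdot\mid\Gamma)$, again omitting $\omega_0$ if $\beta(\Gamma^c)=0$. If $u_i\in V(\omega_0)$, let $i$ use $\omega_0$ with probability $\beta(\Gamma^c)/\beta(B_i^c)$. This is at most $1$ because $B_i^c\supset\Gamma$. In all other cases let $i$ use $\omega_1$.

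The law of the batch used by $i$ agrees with $\beta(\cdot\mid B_i^c)$ on $\Gamma^c$ and is proportional to $\beta$ on $\Gamma$, so it is $\beta(\cdot\mid B_i^c)$. Give $i$ the value of $\psi_i$ at this batch. The variable $W_i$ is used only if $u_i\notin V(\omega_1)$, which happens for at most $M$ indices. The new list thus has length at most $2n+M\le M(5+2\log(m/M))$. $\square$

Write $\ell_1(x)=\max\{1,\log x\}$ and $\ell_{j+1}=\ell_1\circ\ell_j$.

**Theorem 8.** *Let $1\le M<\infty$.*

*(a) If $j\ge2$ and $S(Q_i)\le M$ for $1\le i\le j$, then $Q_1\cdots Q_j$ is $12M\ell_{j-1}(M)$-coupled.*

*(b) If $L\ge1$, $M\le4w_L$ and $S(Q_i)\le Mw_i$ for $0\le i\le L$, then $Q_LQ_{L-1}\cdots Q_0$ is $16M$-coupled.*

*Proof.* (a) For $j=2$, Theorem 6 gives at most $3M(1+\log4+\log M)\le12M\ell_1(M)$ values. The induction step is Lemma 7, since $5+2\log12<10$ and hence

$$5+2\log\big(12\ell_{j-1}(M)\big)\le12\ell_j(M).$$

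(b) We show that $Q_L\cdots Q_i$ is $16Mw_i^2$-coupled for $i=L-1,\dots,0$. For $i=L-1$, Theorem 6 gives at most

$$3Mw_{L-1}\big(1+\log(16w_L^2)\big)=3Mw_{L-1}\big(1+\log16+w_{L-1}\log4\big)\le16Mw_{L-1}^2$$

values. In passing from $i+1$ to $i$, Lemma 7 gives at most

$$Mw_i\big(5+2\log(16w_{i+1}^2)\big)=Mw_i\big(5+2\log16+w_i\log16\big)\le16Mw_i^2 .\qquad\square$$

Part (b) allows the early factors to be far larger than the last. In continuous time they can therefore be given very short durations.

**Corollary 9.** *Let $(P_t:t>0)$ be a semigroup of kernels on $E$.*

*(a) Every $P_t$ has a finite coupling if and only if $\lim_ks_k(P_t)=0$ for every $t>0$.*

*(b) Suppose that $S(P_t)\le At^{-\alpha}$ for $0<t\le1$, where $\alpha>0$. Then for these $t$, the kernel $P_t$ is $16c^\alpha At^{-\alpha}$-coupled, where $c=\sum_{i\ge0}w_i^{-1/\alpha}$.*

*Proof.* (a) Necessity follows from Lemma 3(c) and dominated convergence. Conversely, let $Q=P_{t/2}$. Lemma 4 gives $Q=\frac12G_1+\frac12H_1$ with $S(G_1)<\infty$. Since $H_1\le2Q$, we have $s_k(H_1)\to0$, and the splitting can be repeated. Thus $Q=\sum_{a\ge1}2^{-a}G_a$ with every $S(G_a)$ finite. Choose one pair $(a,b)$ for the whole field, with probability $2^{-a-b}$, and apply Theorem 6 to $G_aG_b$.

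(b) Put $M=c^\alpha At^{-\alpha}$ and $u_i=tw_i^{-1/\alpha}/c$, so that $S(P_{u_i})\le Mw_i$. Choose $L\ge1$ with $4w_L\ge M$. Increase $u_0$ until $u_0+\dots+u_L=t$. By Lemma 3(b) this does not increase $S(P_{u_0})$, and Theorem 8(b) applies. $\square$

The condition $s_k(Q)\to0$ holds whenever the rows have uniformly integrable densities with respect to some probability measure. Indeed, among $k$ disjoint sets at most $\sqrt k$ have measure above $1/\sqrt k$.

## 4. Coupling all the trajectories of a chain

From now on $P$ is an arbitrary transition kernel on $E$. It need not have a density. We begin with a fixed time and a fixed $k$.

**Theorem 10.** *Let $k\ge2$ and $0<\epsilon<1$, and suppose that $t_k(\epsilon)<\infty$. Take $L\ge1$ with $4w_L\ge k/\epsilon$, and put $r=\lceil2\epsilon^{-1}\log(128/\epsilon)\rceil$. For every integer*

$$(8)\qquad n\ge\frac8\epsilon\sum_{i=0}^Lt_{kw_i}(\epsilon)+r\,t_k(\epsilon),$$

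*the kernel $P^n$ has a coupling with $\mathbb P(|\mathfrak X|<k)\ge3/4$.*

*Proof.* Write $d_i=t_{kw_i}(\epsilon)$, which is finite by Lemma 3(a), and put $n'=n-rd_0$. The first $n'$ steps will bring the number of values down to $16k/\epsilon$, and the remaining steps will bring it below $k$.

By Lemma 4,

$$P^{d_i}=\epsilon G_i+(1-\epsilon)H_i,\qquad S(G_i)\le(k/\epsilon)w_i .$$

We form a random product of kernels, from left to right, by tossing independent coins with success probability $\epsilon$. Begin at level $L$. At level $i$, a failure appends the factor $H_i$, while a success appends $G_i$ and moves us to level $i-1$. Either factor has duration $d_i$. The process ends with the success at level $0$. Its total duration $\tau$ has mean $\epsilon^{-1}\sum_id_i$, so $\mathbb P(\tau>n')\le1/8$ by (8).

Cut the product just before the first factor, if any, which would take the total duration above $n'$. Then append the power of $P$ which makes the duration exactly $n'$. Call the resulting random kernel $K$.

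Given the earlier tosses, we know the level $i$ of the next factor and whether it will be retained, and its conditional mean is $P^{d_i}$. Hence the successive partial products, each padded by a power of $P$ to duration $n'$ and evaluated at a fixed pair $(x,A)$, form a bounded martingale. It starts at $P^{n'}(x,A)$ and is eventually equal to $K(x,A)$. Thus $\mathbb EK=P^{n'}$. Since $K$ has countably many possible values, we obtain a coupling of $P^{n'}$ by drawing $K$ and then a coupling of $K$.

On $\{\tau\le n'\}$ we have $K=Q_L\cdots Q_0$, where $Q_i$ is a product containing the factor $G_i$. By Lemma 3(b) and Theorem 8(b) with $M=k/\epsilon$, such a $K$ is $16k/\epsilon$-coupled, and we use this coupling. On $\{\tau>n'\}$ we use arbitrary couplings for all $n$ steps.

Now work on $\{\tau\le n'\}$, and move the entries of the list through $r$ steps of $P^{d_0}$. At each step apply Lemma 5, with fresh randomness, to their distinct current positions. A single remaining position simply follows the chain. Each starting point follows its own entry, so we obtain a coupling of $P^n$.

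Let $m_l$ be the number of positions after $l$ of these steps. It is nonincreasing in $l$. As long as $m_l\ge k$ we have $s_{m_l}(P^{d_0})\le1-\epsilon$, so the conditional mean of $m_{l+1}$ is at most $(1-\epsilon/2)m_l$. Conditionally on the list, therefore,

$$(9)\qquad\mathbb P(m_r\ge k)\le\frac1k\,\mathbb E\big[m_r1_{\{m_r\ge k\}}\big]\le\frac{16}\epsilon\,e^{-r\epsilon/2}\le\frac18 .$$

The two probabilities of failure add up to at most $1/4$. $\square$

We can now prove the main result.

**Theorem 11.** *Every Markov chain on a standard Borel space has a coupling such that, simultaneously for all $k\ge2$,*

$$\mathbb E\,T_k\le656\sum_{i=0}^{\log^*k}t_{kw_i}\le1312\,t_k\log^*k .$$

*Conversely, every coupling of the chain satisfies $\mathbb E\,T_k\ge t_{2k-2}/2$ for all $k\ge2$.*

*Proof.* Let $n_k$ be the least $n\ge0$ for which $P^n$ has a coupling with $\mathbb P(|\mathfrak X|<k)\ge3/4$. Composition with independent couplings of $P$ shows that every larger $n$ has this property too. Theorem 10, with $\epsilon=1/4$, $L=\log^*k$ and $r=50$, gives

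$$n_k\le82\sum_{i=0}^{\log^*k}t_{kw_i}.$$

We construct a coupling of the chain with

$$(10)\qquad\mathbb E\,T_k\le8n_k\quad\text{for all }k\ge2 .$$

Divide time into consecutive blocks of lengths $2^b$, $b=0,1,2,\dots$. Let $k_b$ be the least $k\ge2$ with $n_k\le2^b$. Choose independent couplings $\mathfrak X_b$ of $P^{2^b}$ with $\mathbb P(|\mathfrak X_b|<k_b)\ge3/4$, taking any coupling if $k_b$ does not exist.

A trajectory which enters block $b$ at $x$ leaves it at $\mathfrak X_b(x)$. Its intermediate positions are drawn from the conditional law of the chain given these endpoints, as a measurable function of the endpoints and of one independent uniform variable attached to the block. Each trajectory has the correct law, and at the end of block $b$ we have $N_t\le|\mathfrak X_b|$.

If $n_k=0$, then $|E|<k$ and $T_k=0$. If $1\le n_k<\infty$, let $a$ be least with $2^a\ge n_k$. Independently for each $b\ge a$, we have $|\mathfrak X_b|<k$ with probability at least $3/4$. Since block $b$ ends before time $2^{b+1}$,

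$$\mathbb E\,T_k\le\sum_{b\ge a}2^{b+1}4^{a-b}=2^{a+2}\le8n_k .$$

This proves (10) and the first upper bound. The second follows from $t_{kw_i}\le t_k$ and $\log^*k\ge1$.

For the converse, take any coupling with $\mathbb E\,T_k<\infty$. Put $t=\lfloor2\mathbb E\,T_k\rfloor$ and $m=2k-2$. By Markov's inequality, $N_t\le m/2$ with probability at least $1/2$. Lemma 3(c) gives $ms_m(P^t)\le\mathbb E\min\{m,N_t\}\le3m/4$, so $t_m\le t$. $\square$

Some shift in the index of the lower bound is unavoidable. For $k>4$, the identity kernel on $k-1$ points has $T_k=0$ and $t_k=\infty$.

A natural measure of the cost of following all the trajectories of a finite chain is the total length

$$W=\sum_{t\ge0}(N_t-1)=\sum_{k\ge2}T_k .$$

For this quantity both the shift and the iterated logarithm disappear.

**Corollary 12.** *For every finite chain, with the infimum taken over all couplings of the chain,*

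$$\frac14\sum_{k\ge2}t_k\ \le\ \inf\mathbb E\,W\ \le\ 1312\sum_{k\ge2}t_k .$$

*Proof.* Since $t_k$ is nonincreasing, we have $\sum_{k\ge2}t_{2k-2}\ge\frac12\sum_{k\ge2}t_k$ and $\sum_{k\ge2}t_{kw_i}\le w_i^{-1}\sum_{k\ge2}t_k$. Sum the bounds of Theorem 11 over $k$, and use $\sum_iw_i^{-1}<2$. $\square$

Symmetry removes the factor $\log^*k$ for each $k$ separately. The next result includes all symmetric random walks on finite groups. Its proof adapts the covering lemma of Ruzsa (1999).

**Proposition 13.** *Let $E$ be finite, and let $P$ be a symmetric stochastic matrix invariant under a transitive group of permutations of $E$. Then the coupling of Theorem 11 satisfies $\mathbb E\,T_k\le2000\,t_k$ for all $k\ge2$.*

*Proof.* Assume $t_k<\infty$, and let $Q=P^{t_k}$. Average the measure $\nu$ of Lemma 4 over the group. By concavity of the minimum, the row sums of the matrix $\min\{Q(x,y),k/|E|\}$ are at least $1/4$, and by transitivity they are all equal. Dividing by their common value gives a symmetric invariant stochastic matrix $G\le4Q$, with entries at most $b=4k/|E|$.

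Choose points $y_1,y_2,\dots$ as follows. Having chosen $m$ of them, append any $y$ with $\sum_{i\le m}G^2(y,y_i)<b$, and stop if there is none. Put $F_m=\sum_{i\le m}G(y_i,\cdot)$. Each new point increases $\sum_xF_m(x)^2$ by at most $3b$, while $\sum_xF_m(x)^2\ge m^2/|E|$ by the Cauchy-Schwarz inequality. The process therefore stops with $m\le3b|E|=12k$, and then $\sum_iG^2(x,y_i)\ge b$ for all $x$.

Let $g$ be a uniform element of the group, and set $\mathfrak Y(x)=gy_i$ with probability proportional to $G^2(x,gy_i)$. By invariance the normalizing sum is at least $b$, and each $gy_i$ is uniform on $E$. Hence

$$\mathbb P(\mathfrak Y(x)=y)\le\frac m{b|E|}\,G^2(x,y)\le48\,Q^2(x,y).$$

So $Q^2$ has a coupling which, with probability $1/48$, is a copy of $\mathfrak Y$ and takes at most $12k$ values. A composition of $100$ independent such couplings takes more than $12k$ values with probability at most $(47/48)^{100}<1/8$. By (9), a further $50$ steps of $Q$ suffice to show $n_k\le250\,t_k$. Now apply (10). $\square$

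## 5. Chains which need the iterated logarithm

We now show that Theorem 8(a) is sharp for every $j$ and $M$, up to an absolute constant, and that the factor $\log^*k$ in Theorem 11 is sharp too.

**Theorem 14.** *(a) For every $M\ge1$ and $j\ge2$ there is a finite chain with $S(P)\le M$ such that every coupling of $P^j$ takes at least $M\ell_{j-1}(M)/224$ values almost surely.*

*(b) For every $k\ge2$ there is an irreducible, aperiodic, reversible finite chain with $t_k=1$, all of whose couplings satisfy $\mathbb E\,T_k\ge\log^*k-4$.*

*Proof.* Fix an integer $f\ge2$. We define systems $\mathcal G_j$, each consisting of $j+1$ finite layers and a kernel from each layer to the next. The states of the first layer are the *inputs*, and those of the last are the *outputs*. Let $d_j$ be the number of inputs, and let $\Sigma_j$ be the sum of $S$ over the $j$ kernels. Let $h_j$ be the least size of a set of outputs which every input reaches with positive probability. In any coupling of the product of the kernels, the range is almost surely such a set, so it has at least $h_j$ elements.

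In $\mathcal G_1$ the outputs are $1,\dots,2f$, the inputs are the subsets of size $f$, and each input moves to a uniform element of itself. Thus

$$6\le d_1\le4^f,\qquad\Sigma_1=2,\qquad h_1=f+1 .$$

To form $\mathcal G_{j+1}$, write $d=d_j$ and place $d^2$ disjoint copies of $\mathcal G_j$ side by side. Add a new first layer, whose states are the sets of $d$ old inputs belonging to $d$ different copies. Again each new input moves to a uniform element of itself. There are $d^3$ old inputs, so the new kernel has $S=d^3/d=d^2$.

Suppose that a set $R$ of outputs has fewer than $h_j$ elements in each of $d$ copies. Each of these copies has an input which cannot reach $R$, and together they form a new input which cannot reach $R$. We conclude that

$$(11)\qquad h_{j+1}\ge(d_j^2-d_j)h_j,\qquad\Sigma_{j+1}=d_j^2(\Sigma_j+1),\qquad d_j^2\le d_{j+1}=\binom{d_j^2}{d_j}d_j^{d_j}\le d_j^{3d_j}.$$

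Let $m_j=\prod_{i<j}d_i^2$. Since $d_i\ge6^i$, it follows from (11) that

$$(12)\qquad h_j\ge fm_j\prod_{i<j}\Big(1-\frac1{d_i}\Big)\ge\frac{fm_j}2,\qquad\Sigma_j+1=m_j\Big(2+\sum_{i\le j}\frac1{m_i}\Big)\le4m_j .$$

Next we bound $m_j$. The numbers $b_i=5\log d_i$ satisfy $b_1\le7f$ and $b_{i+1}\le15d_i\log d_i\le e^{b_i}$. Also $m_j\le d_{j-1}^4$ for $j\ge2$, by induction from $d_j\ge d_{j-1}^2$. Writing $\exp_i$ for the $i$-fold exponential, we obtain

$$(13)\qquad4m_j\le d_{j-1}^5=e^{b_{j-1}}\le\exp_{j-1}(7f),\qquad j\ge2 .$$

(a) Put $\ell=\ell_{j-1}(M)$. If $\ell<14$, the identity kernel on $\lfloor M\rfloor$ points will do. Otherwise $M=\exp_{j-1}(\ell)$. Take $f=\lfloor\ell/7\rfloor\ge\ell/14$, so that $4m_j\le M$ by (13).

Place $\lfloor M/(4m_j)\rfloor\ge M/(8m_j)$ copies of $\mathcal G_j$ side by side. Let $P$ move from each layer to the next by the given kernels, and send all outputs to one additional absorbing state $\partial$. By (12) we have $S(P)\le M$, and every coupling of $P^j$ almost surely takes at least

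$$\frac M{8m_j}\cdot\frac{fm_j}2\ge\frac{M\ell}{224}$$

values.

(b) If $\log^*k\le5$, take the chain on $k$ points with uniform rows, for which $t_k=1$ and $T_k\ge1$. Otherwise put $j=\log^*k-4\ge2$ and $M=k/2>w_{j+3}/2$. For $i\ge2$, the inequality $x\ge w_{i+1}/2$ implies $\log x\ge w_i/2$. Hence $\ell_{j-1}(M)\ge w_4/2>448$.

The chain $P$ of part (a) therefore has $s_k(P)\le M/k=1/2$. Moreover, any set which meets the support of $P^j(z,\cdot)$ for every input $z$ has at least $k$ elements.

Number the layers $0,\dots,j$. For $x$ in layer $i$, give the undirected edge from $x$ to each of its successors $y$ the conductance $\lambda^iP(x,y)$. Give $\partial$ a loop of conductance $\lambda^{j+1}$. The random walk $P_\lambda$ on this network is irreducible, aperiodic and reversible, and $P_\lambda\to P$ as $\lambda\to\infty$.

For large $\lambda$ we thus have $s_k(P_\lambda)\le3/4$. As there are at least $k$ states, $t_k=1$. By a union bound over the finitely many inputs, we may also arrange that in any coupling of $P_\lambda^j$, with probability at least $j/(j+1)$, every input $z$ is sent into the support of $P^j(z,\cdot)$. In any coupling of the chain, this event forces $T_k\ge j+1$. Hence $\mathbb E\,T_k\ge j$. $\square$

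## 6. Examples and perfect simulation

**Example: Metropolis-Hastings Chains.** Suppose that the proposal densities satisfy $q(x,\cdot)\le\theta$ for all $x$, where $\int\theta\,d\mu=M<\infty$ and $\mu$ is the reference measure. Suppose also that from each state the proposal is accepted with overall probability at least $a>0$. Separating accepted from rejected moves gives

$$ks_k(P)\le M+k(1-a).$$

Thus $t_k(a/2)\le1$ for $k=\lceil2M/a\rceil$. By Theorem 10, with probability at least $3/4$ all starting points can be brought to fewer than $k$ states in

$$O\Big(a^{-1}\big(\log^*M+\log(2/a)\big)\Big)$$

steps, with an absolute implied constant. No covering by small sets is required, and the densities need only be measurable.

**Example: Heat Kernels.** For Brownian motion on a compact Riemannian manifold of dimension $d$, the standard heat kernel bounds give $p_t(x,y)\le Ct^{-d/2}$ and $p_t(y,y)\ge ct^{-d/2}$ for $t\le1$. By continuity $S(P_t)=\int\max_xp_t(x,y)\,dy$, which is therefore of order $t^{-d/2}$. Corollary 9(b) couples the positions at time $t$, from all starting points, into $O(t^{-d/2})$ points with certainty. By Lemma 3(c), no coupling has a smaller order even in mean. The construction uses only the upper bound on $p_t$. It applies equally to any semigroup, reversible or not, whose densities with respect to a finite measure are uniformly $O(t^{-\alpha})$, and then gives $O(t^{-\alpha})$ points.

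**Example: Higher Eigenvalues.** Let $P$ be a finite chain, reversible with respect to a positive law $\pi$. Order its eigenvalues by decreasing modulus, and suppose that $|\lambda_{k+1}|<1$. Then $P^t$ differs from its spectral truncation of rank at most $k$ by at most $|\lambda_{k+1}|^t\pi_{\min}^{-1/2}$ in $\ell^\infty$ operator norm.

When this is at most $1/6$, any $2k\times2k$ matrix $(P^t(z_i,A_l))$ with disjoint $A_l$ is the sum of two matrices: one of norm at most $1/6$, and one of rank at most $k$ and norm at most $7/6$. Its trace is then at most $2k/6+7k/6=3k/2$, so $s_{2k}(P^t)\le3/4$. Theorem 11 gives

$$\mathbb E\,T_{2k}\le C\,\frac{\log^*(2k)\,\log(6/\pi_{\min})}{1-|\lambda_{k+1}|}$$

with $C$ absolute, however close to $1$ the eigenvalues $\lambda_2,\dots,\lambda_k$ may be.

The blocks in Theorem 11 are independent, so they may equally be laid out from time $0$ into the past, as in the method of Propp and Wilson. The same proof, with the same constants, then bounds how far back one must start on average for fewer than $k$ values to remain at time $0$.

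Two limitations should be kept in mind. First, step (TB-3) chooses an intermediate state after seeing the proposals for the next one, so our couplings are not compositions of independent one-step fields like the flows of Breyer and Roberts. Second, the construction uses the measures of Lemma 4 and the integrals $h_z$, which may be hard to compute. The results determine what a coupling can achieve, and we make no claim about the running time of an implementation.
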